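# Embedded Ensembles under Adam: Loss of Independence and Exponential Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded ensemble stores $M$ models in the weights of one network. Velikanov et al. (2022) showed that, at infinite width and with centered last-layer modulations, gradient descent trains these models as if they were separate networks. We determine how far this extends to other optimizers. When the gradients of the models are averaged, a smooth entrywise optimizer preserves dynamic independence if and only if it is linear. For Adam the failure can be exponentially costly. For ReLU networks of any depth with fixed modulations, we give regression problems that an independent ensemble solves in $O(1)$ steps. On these problems the infinitely wide embedded ensemble needs $e^{\Omega(M)}$ steps, under any learning rate schedule with bounded output increments. With at least two hidden layers we prove a matching upper bound $e^{O(M)}$. We also show that large embedded ensembles make the optimizer act linearly. Among nonnegative weightings of the gradients, the only way to restore independence is to let each weight be trained by at most one model.

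## 1 Introduction

Averaging several neural networks improves predictions but multiplies the memory cost. Embedded Ensembles (EE), such as BatchEnsembles (Wen et al., 2020) and dropout ensembles, avoid this cost by obtaining all models from one set of common weights.

Velikanov et al. (2022) identified an *independent regime* in which this sharing is free: the infinitely wide EE evolves exactly like an ensemble of separate networks. Their analysis concerns gradient descent. Current EEs such as TabM (Gorishniy et al., 2025) are trained with variants of Adam (Kingma and Ba, 2015), so it matters whether the regime survives a change of optimizer.

It does not, and the following mechanism shows what is lost. In a ReLU network, some weights receive a gradient only from a rare example. Adam rescales this small gradient to unit size, so the example is learned quickly. In an EE, such a weight must be silent on the frequent examples in all $M$ models at once. This is exponentially unlikely, however wide the network is.

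**Our contribution.**

- We characterize the entrywise optimizers and gradient accumulation rules that admit an independent regime (Theorem 2). This also gives a repair for Adam that needs no additional moment estimates.
- Our main result is an exponential lower bound on the training time of EEs under Adam, on problems that independent ensembles solve in constant time (Theorem 3). The exponential order is sharp.
- We show that as $M\to\infty$ the models decouple again, but follow a linear kernel recursion (Theorem 4).

## 2 Related Work

The closest work is Velikanov et al. (2022), from which we take the architecture and the notion of dynamic independence. Their breakdown results require non-centered modulations. Ours hold for the centered modulations that they prove sufficient under gradient descent. Zamyatin et al. (2026) study the low diversity and limited expressivity of BatchEnsembles. We know of no earlier training time separation between embedded and independent ensembles.

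Yang and Littwin (2023) introduced the class of entrywise optimizers and derived their neural tangent limit. Proposition 1 adapts this limit to EEs. Its proof uses Gaussian conditioning as in Yang (2020) and a count of changed ReLU gates as in Allen-Zhu et al. (2019).

Kunstner et al. (2024) attribute the advantage of Adam to rare classes and prove a separation from gradient flow for sign descent on a linear model. Our hard problems are inspired by their work. Yang et al. (2023) observe experimentally that one task can dominate Adam's statistics on shared weights, and keep separate statistics for each task.

That noise linearizes a nonlinearity goes back to Bussgang (1952). Balles and Hennig (2018) discuss the effect of noise on Adam. Our repair is a form of gradient routing (Cloud et al., 2024). Unlike a split into disjoint subnetworks (Zhang et al., 2021), it lets every model use every weight in the forward pass.

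## 3 Embedded Ensembles

Model $\alpha\in\{1,\dots,M\}$ maps $h^0_\alpha=x\in\mathbb R^d$ to $f_\alpha(x)$ by

$$z^l_\alpha=\frac{W^lh^{l-1}_\alpha}{\sqrt{N_{l-1}}},\qquad h^l_\alpha=u^l_\alpha\,\phi(v^l_\alpha z^l_\alpha),\qquad f_\alpha=\frac{a\cdot h^L_\alpha}{\sqrt N}.$$

Here $l=1,\dots,L$, $N_0=d$, $N_l=N$, and products of vectors are entrywise. The ensemble predicts $f_{\rm ens}=M^{-1}\sum_\alpha f_\alpha$.

The $L+1$ *common blocks* $W^1,\dots,W^L,a$ have independent standard Gaussian entries. The entries of the *modulations* $u^l_\alpha,v^l_\alpha$ are independent and sub-Gaussian, with laws depending only on the type and the layer. Dropout ensembles have $v\equiv1$ and fixed $u$.

Throughout we assume the following.

- The last modulations are centered, $\mathbb Eu^L=0$, and $\mathbb E|v^l|^{-1/2}<\infty$ for all $l$.
- The activation $\phi$ is Lipschitz, and $\phi'$ is Lipschitz on $(-\infty,0)$ and on $(0,\infty)$.
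- Inputs range over a finite set on which the limiting variances of all $z^l$ and of $f$ are positive.

### 3.1 Training with entrywise optimizers

At step $t$, model $\alpha$ has a loss $\mathcal L^t_\alpha$. Its *residuals* $\chi^t_\alpha(x)=\partial\mathcal L^t_\alpha/\partial f_\alpha(x)$ are assumed Lipschitz in the outputs.

For an entry $w$ of a block with $P$ entries, define the *feature* $\psi_\alpha(x)=\sqrt P\,\partial f_\alpha(x)/\partial w$. The update of a common entry is

$$g^t_\alpha=\sum_x\chi^t_\alpha(x)\psi_\alpha(x),\qquad G^t=\sum_\alpha\gamma_\alpha g^t_\alpha,\qquad w^{t+1}=w^t-\frac{\eta_t}{\sqrt P}\,Q_t(G^0,\dots,G^t).$$

We write $Q_t(G)$ for the last factor. Trainable modulations are updated in the same way, with $g_\alpha$ in place of $G$ and with rates $\eta^u_t$.

The vector $\gamma\in[0,\infty)^M$ is bounded and is drawn once, independently for each entry. The rule of Velikanov et al. is *uniform accumulation*, in which all $\gamma_\alpha$ equal one positive constant.

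Each $Q_t$ is odd, with bounded Lipschitz gradient. Gradient descent with or without momentum has linear $Q_t$. Adam, with $\beta_1\ge0$, $\beta_1^2<\beta_2<1$ and $\varepsilon>0$, has

$$Q_t(g)=\frac{m(g)}{\|g\|+\varepsilon},\qquad m(g)=\sum_{s\le t}p_sg^s,\qquad \|g\|^2=\sum_{s\le t}q_s|g^s|^2,$$

where $p_s\propto\beta_1^{t-s}$ and $q_s\propto\beta_2^{t-s}$ each sum to one. It satisfies our assumption because $m(g)\nabla\|g\|$ is homogeneous of degree one and smooth away from zero, hence Lipschitz.

## 4 Theoretical Analysis

### 4.1 Output dynamics

As $N\to\infty$, the features of a random entry of each block have a limiting law, given in Section A. Let $\langle\cdot\rangle$ be the expectation over $(\psi,\gamma)$, summed over the common blocks. Let $\langle\cdot\rangle_u$ be the analogous sum over the trainable modulations of one model.

**Proposition 1.** *For fixed $M$ and a fixed number of steps, the outputs converge in law as $N\to\infty$ to the solution of*

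$$f^{t+1}_\alpha(x)=f^t_\alpha(x)-\eta_t\langle\psi_\alpha(x)Q_t(G)\rangle-\eta^u_t\langle\psi_\alpha(x)Q_t(g_\alpha)\rangle_u,\tag{1}$$

*where the $f^0_\alpha$ are i.i.d. centered Gaussian vectors. In each common block the features have all moments and satisfy:*

**(P)** *Given a random element $\omega$, the vectors $\psi_1,\dots,\psi_M$ are i.i.d. and centered. The law of $(\omega,\psi_1)$ does not depend on $M$.*

All our theorems concern the limit (1). We call the EE *dynamically independent* if, for all $t,\alpha,x$, the term $\langle\psi_\alpha(x)Q_t(G)\rangle$, viewed as a function of arbitrary residuals, depends only on those of model $\alpha$.

**Theorem 2 (Independent regime).** *Let $M\ge2$.*

1. **(Independence)** *If every $Q_t$ is linear, or if $\gamma_\alpha\gamma_{\alpha'}=0$ almost surely for all $\alpha\ne\alpha'$, the EE is dynamically independent.*
2. **(Breakdown)** *In every other case it is not.*
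3. **(Repair)** *If $\gamma$ is a uniformly random standard basis vector and $\eta_t$ is multiplied by $M$, each model follows exactly the dynamics of a single network.*

Thus, under uniform accumulation, no depth and no modulation law in our class gives Adam an independent regime. We next measure the cost of this failure.

### 4.2 Exponential slowdown

Let $\phi$ be the ReLU, let all $u^l$ be standard Gaussian, and keep the modulations fixed. Use Adam with uniform accumulation. There are frequent inputs $x_1,\dots,x_n$ with noisy labels, and one rare input $x_0$ of weight $\rho\in(0,1]$:

$$\mathcal L^t_\alpha=\frac12\sum_{i=1}^n\big(f_\alpha(x_i)-y_i-Y^t_{\alpha i}\big)^2+\frac\rho2\big(f_\alpha(x_0)-y_0\big)^2.$$

The labels $y_1,\dots,y_n$ are arbitrary and $y_0$ is uniform on $\{\pm1\}$. The noise $Y^t_{\alpha i}$ is standard Gaussian and independent across $t$ and $i$. We treat three settings.

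- **(S1)** $L\ge2$ and the $v^l$ are standard Gaussian. The inputs are pairwise non-parallel and have nonzero coordinates. The noise is independent across models.
- **(S2)** As in (S1), but $v\equiv1$ and $x_0$ is a nonnegative combination of $x_1,\dots,x_n$.
- **(S3)** $L=d=n=1$, $x_1=1$, $x_0=-1$, and $v$ is standard Gaussian. All models see the same noise.

A *run* of length $T$ is a deterministic choice of $\gamma$, $\varepsilon$ and $\eta_0,\dots,\eta_{T-1}\ge0$. The choice may depend on $M$ and $\rho$.

A run is *$R$-regular* if $\mathbb E(f^{t+1}_\alpha(x_i)-f^t_\alpha(x_i))^2\le R^2$ for all $\alpha$, $i\ge0$ and $t<T$. This excludes schedules that take an enormous step and then undo its side effects. A run is *$\zeta$-accurate* if $\mathbb E|f^T_\alpha(x_i)-y_i|\le\zeta$ for all $\alpha$ and $i\ge0$.

**Theorem 3 (Training time).** *Fix one of the settings, the data, $L,\beta_1,\beta_2$ and $R,\zeta>0$. There is a constant $C$, independent of $M$ and $\rho$, with the following properties.*

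1. **(Single network)** *For $M=1$ and all sufficiently small $\rho$, some $R$-regular run of length at most $C$ is $\zeta$-accurate.*
2. **(Lower bound)** *For all $M$ and $\rho$, every $R$-regular run satisfies*
$$\mathbb P\Big(|f^T_{\rm ens}(x_0)-y_0|\le\tfrac12\Big)\le\tfrac12+CMT^3\big((3/4)^M+\sqrt\rho\big)^{1/2}.$$
3. **(Sharpness)** *In (S1) and (S2), for each $M$ and all sufficiently small $\rho$, some $R$-regular run of length at most $e^{CM}$ is $\zeta$-accurate.*

By part 1, an independent ensemble of any size reaches accuracy $\zeta$ in $O(1)$ steps. So does the repaired EE of Theorem 2. By part 2, if $\rho\le2^{-M}$ and $\zeta\le1/8$, the ordinary EE needs $\Omega(1.04^M)$ steps. In (S1) and (S2), its optimal training time for small $\rho$ is therefore $e^{\Theta(M)}$. Under gradient descent the embedded and independent ensembles would have identical laws.

### 4.3 Large ensembles

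**Theorem 4 (The limit $M\to\infty$).** *In the setting of Section 3, keep the modulations fixed and give all models the same deterministic losses. Take $\gamma_\alpha=M^{-1/2}$ and learning rates $\sqrt M\eta_t$.*

1. **(Linearization)** *There are deterministic matrices $\Theta_{ts}$ such that, for fixed $t$ and $\alpha$, $f^t_\alpha\to\bar f^t_\alpha$ in $L^2$ as $M\to\infty$, where*
$$\bar f^0_\alpha=f^0_\alpha,\qquad \bar f^{t+1}_\alpha=\bar f^t_\alpha-\eta_t\sum_{s\le t}\Theta_{ts}\bar\chi^s_\alpha,$$
*and $\bar\chi^s_\alpha$ are the residuals of $\bar f^s_\alpha$. The limiting models are i.i.d., and for the squared loss they are Gaussian.*
2. **(Gradient descent)** *If all $u^l$ are centered, each block $l\ge3$ contributes to $\Theta_{ts}$ a scalar multiple of its tangent kernel $\mathbb E\psi_1\psi_1^\top$.*

In the second case Adam acts on all blocks after the first two as gradient descent with momentum, with coefficients depending only on the layer and the time.

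## 5 Conclusion

Under uniform accumulation, the independent regime extends from gradient descent to the linear entrywise optimizers and to no others in our class. Under Adam, weight sharing can cost a factor exponential in $M$ even at infinite width. Assigning the gradient of each weight to one model removes this cost.

Our results take the width to infinity first, and we do not estimate the width that the repair needs. Theorems 3 and 4 assume fixed modulations. Trainable modulations have private optimizer states and may learn a rare example by themselves. We have not optimized the base of the exponential.

# Supplementary Material

We write $|\cdot|$ for the Euclidean norm, and $\langle\xi;E\rangle$ for $\langle\xi\mathbf 1_E\rangle$.

## A The infinite width limit

### A.1 Limiting features

We suppress $\alpha$ and $x$ where possible. Backpropagation reads

$$b^L=a,\qquad\delta^l=b^lu^lv^l\phi'(v^lz^l),\qquad b^{l-1}=(W^l)^\top\delta^l/\sqrt N.$$

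The features of $W^l_{jk}$, $a_j$, $u^l_j$ and $v^l_j$ are, respectively,

$$\delta^l_jh^{l-1}_k,\qquad h^L_j,\qquad b^l_j\phi(v^l_jz^l_j),\qquad b^l_ju^l_jz^l_j\phi'(v^l_jz^l_j).\tag{2}$$

The limiting features are given by (2), with vector entries replaced by the following mutually independent families of scalar variables.

- The modulations have their initial laws, and $b^L_\alpha(x)=a$ is one standard Gaussian variable.
- $h^0$ is the coordinate of $x$ with a uniformly random index.
- $z^l$ is centered Gaussian with covariance $\mathbb E\,h^{l-1}_\alpha(x)h^{l-1}_{\alpha'}(x')$.
- For $l<L$, $b^l$ is centered Gaussian with covariance $\mathbb E\,\delta^{l+1}_\alpha(x)\delta^{l+1}_{\alpha'}(x')$.

We verify (P). Suppose the $h^{l-1}_\alpha$ are conditionally i.i.d. Splitting them into conditional mean and fluctuation shows that $z^l_\alpha$ is a common Gaussian vector plus i.i.d. Gaussian vectors. By induction this holds in every layer. Let $\omega$ consist of these common vectors, $a$, and the random index.

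Since $\mathbb Eu^L=0$, the $\delta^L_\alpha$ of different models are uncorrelated. Downward induction shows that the $b^l_\alpha$ with $l<L$ are independent across models. Every common feature contains an independent centered factor $u^L_\alpha$ or $b^l_\alpha$, which proves (P).

### A.2 Proof of Proposition 1

Let $\tilde O$ denote a bound up to a power of $\log N$ that holds with probability tending to one. We have $\|W^l\|_{\rm op}=\tilde O(\sqrt N)$, and all entries of $u,v,z,h$ are $\tilde O(1)$. Each $b^l$ and $\delta^l$ has the form $Ja$, with $J$ independent of $a$ and $\|J\|_{\rm op}=\tilde O(1)$. Their entries are therefore $\tilde O(1)$ too.

*Step 1: initial features.* Given the earlier layers, the rows $(z^l_j,u^l_j,v^l_j)$ are i.i.d. in $j$, and $z^l_j$ is Gaussian with the empirical Gram matrix of $h^{l-1}$ as covariance. By induction and the law of large numbers, their empirical laws converge in probability, with all moments. The outputs $f^0$ are conditionally Gaussian, and their covariance between different models tends to zero.

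For $l<L$, let $\Pi$ project onto the span of the finitely many vectors $h^l_\alpha(x)$. Put $W=W^{l+1}$ and let $W'$ be an independent copy. The forward pass and $\delta^{l+1}$ depend on $W$ only through $W\Pi$. Hence $\tilde W=W(I-\Pi)+W'\Pi$ is standard Gaussian and independent of them.

The rows of $\tilde b^l=\tilde W^\top\delta^{l+1}/\sqrt N$ are thus conditionally i.i.d. Gaussian, with the empirical Gram matrix of $\delta^{l+1}$ as covariance. Since $\Pi$ has bounded rank, writing $\delta^{l+1}=Ja$ gives

$$\mathbb E_a|b^l-\tilde b^l|^2=\|\Pi(W-W')^\top J\|_F^2/N=\tilde O(1).$$

The limiting $vz$ is almost surely nonzero. By downward induction, the empirical laws of $\delta^l$ and of the modulation features converge in probability in the quadratic Wasserstein distance.

For $W^l$, the empirical law of $(\delta^l_j,h^{l-1}_k)$ is a product of two empirical laws, and the second moments of the features factorize. The marks $\gamma$ are independent and bounded. So $(\psi,\gamma)$ converges in the same sense in every block.

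*Step 2: features stay fixed.* Perturb the parameters within a Euclidean ball of fixed radius. Forward induction gives $|\Delta z^l|+|\Delta(v^lz^l)|+|\Delta h^l|=\tilde O(1)$, uniformly in the ball.

By the negative moment assumption, $\tilde O(N^{4/5})$ indices have $|v_jz_j|\le N^{-2/5}$. Among the other indices, at most $\tilde O(N^{4/5})$ change sign. Hence $|\Delta\phi'(v^lz^l)|=\tilde O(N^{2/5})$. Since the initial entries of $b^l$ are $\tilde O(1)$, backward induction gives $|\Delta b^l|+|\Delta\delta^l|=\tilde O(N^{2/5})$. By (2), each gradient $\nabla f_\alpha(x)$ changes by $\tilde O(N^{-1/10})$ in the ball.

*Step 3: training.* We have $|Q_t(G)|\le C_t|G|$, so by induction each parameter update is bounded in probability. By Step 2 and the Lipschitz property of $Q_t$, replacing the current features by the initial ones changes the update by $o(1)$ in norm. Integrate $\nabla f_\alpha(x)$ along the update. This gives (1) with empirical averages and an error that vanishes in probability. The averaged functions are continuous, grow at most quadratically in $\psi$, and are Lipschitz in $\chi$ with constant $C_t|\psi|^2$. Step 1 and induction on $t$ complete the proof. ∎

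## B Proof of Theorem 2

*Parts 1 and 3.* By (P), $\mathbb E\psi_\alpha\psi_{\alpha'}^\top=0$ for $\alpha\ne\alpha'$. This settles the linear case.

Suppose $\gamma$ has at most one nonzero entry. On $\{\gamma_\alpha=0\}$, the history $G$ is conditionally independent of the centered vector $\psi_\alpha$, so this event contributes zero. On $\{\gamma_\alpha>0\}$ we have $G=\gamma_\alpha g_\alpha$. This proves part 1. For a random basis vector we obtain $\langle\psi_\alpha Q_t(G)\rangle=M^{-1}\langle\psi_\alpha Q_t(g_\alpha)\rangle$, which is part 3.

*Part 2.* Suppose the EE is dynamically independent and, say, $\mathbb P(\gamma_1\gamma_2>0)>0$. Fix an input $x$ and write $\psi_\alpha=\psi_\alpha(x)$. Give models 1 and 2 the residual histories $\theta,g\in\mathbb R^{t+1}$ at $x$, and set all other residuals to zero. Then $\langle\psi_1Q_t(\gamma_1\psi_1\theta+\gamma_2\psi_2g)\rangle$ does not depend on $g$.

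The function $\Gamma=\nabla Q_t-\nabla Q_t(0)$ is even and satisfies $|\Gamma(g)|\le C\min(1,|g|)$. Differentiating in $\theta$ at zero gives

$$\big\langle\gamma_1\psi_1^2\,\Gamma(s\gamma_2|\psi_2|g)\big\rangle=0\qquad\text{for all }s>0.$$

Multiply by $s^{-1-\kappa}$, where $0<\kappa<1$, and integrate. By Fubini's theorem,

$$\big\langle\gamma_1\psi_1^2(\gamma_2|\psi_2|)^\kappa\big\rangle\int_0^\infty s^{-1-\kappa}\Gamma(sg)\,ds=0.$$

The first factor is positive, because in the output block

$$\mathbb P(\psi_1\psi_2\ne0)=\mathbb E\big[\mathbb P(\psi_1\ne0\mid\omega)^2\big]>0.$$

So the integral vanishes for all $\kappa\in(0,1)$. It is analytic in the strip $0<\operatorname{Re}\kappa<1$, and therefore vanishes there. On the line $\operatorname{Re}\kappa=1/2$ it is the Fourier transform of the continuous integrable function $y\mapsto e^{-y/2}\Gamma(e^yg)$. Hence $\Gamma(g)=0$ for every $g$. Since $Q_t(0)=0$, the function $Q_t$ is linear. ∎

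## C Proof of Theorem 3

### C.1 Setup

Rescaling $\varepsilon$, we may assume $\gamma_\alpha=1$. Constants $c,C>0$ do not depend on $M$, $\rho$ or the run.

Split $\psi\in\mathbb R^{M(n+1)}$ into its frequent part $\psi_F\in\mathbb R^{Mn}$ and its rare part $\psi_0\in\mathbb R^M$. Split the errors $f^t_\alpha(x_i)-y_i$ likewise into $r^t$ and $e^t$. Then

$$\chi^s=(r^s-Y^s,\ \rho e^s),\qquad G=F+H,\qquad F^s=\psi_F\cdot(r^s-Y^s),\qquad H^s=\rho\,\psi_0\cdot e^s.$$

Let $\mathcal F_t$ be generated by $y_0$, $f^0$ and the $Y^s$ with $s<t$. The features are integration variables, independent of all these. Let $\sigma^2$ be the variance of $\psi_F\cdot Y^t$ for fixed $\psi$. Thus $\sigma=|\psi_F|$ in (S1) and (S2), and $\sigma=|\sum_\alpha\psi_\alpha(1)|$ in (S3).

**Lemma 5.**

*(a) For every vector $\theta$, $\langle(\theta\cdot\psi)^2\rangle\le C|\theta|^2$ and $\langle|\theta\cdot\psi|\rangle\ge c|\theta|$. Consequently $|\langle\psi\xi\rangle|^2\le C\langle\xi^2\rangle$ for scalar $\xi$.*

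*(b) $\langle\sigma^{-2/3};\sigma>0\rangle\le CM$ and $\langle1;\sigma=0,\psi_0\ne0\rangle\le C(3/4)^M$.*

*(c) For every $e\in\mathbb R^M$, $\langle|e\cdot\psi_0|;\psi_F=0\rangle\ge D|e|$, where $D=c^M\le1$.*

*Proof.* We first show that, with positive probability, a last-layer neuron of one model is active at exactly one prescribed input. This is clear in (S3). In (S1) and (S2), the functions $w\mapsto\phi(w\cdot x_i)$ have kinks on distinct hyperplanes, so they are linearly independent. Hence $(z^2_\alpha(x_i))_i$ is nondegenerate. A nondegenerate $z^l_\alpha$ realizes every sign pattern, which in turn makes $z^{l+1}_\alpha$ nondegenerate. The claim follows.

(a) By (P), the Gram matrix of $\psi$ is block diagonal, with blocks that do not depend on $M$. This gives the upper bound and, by duality, the consequence. For the output weights the blocks are positive definite by the claim. Also $\mathbb E(\theta\cdot\psi)^4\le C|\theta|^4$ by (P). Now apply $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$.

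(b) Given the index in $h^0$, each feature is a product of a nonzero constant, independent nondegenerate centered Gaussian variables, and at most two gates $\mathbf 1\{v^lz^l>0\}$. So $\mathbb E[|\psi_\alpha(x_i)|^{-2/3};\psi_\alpha(x_i)\ne0]\le C$.

In (S1) and (S2), $\sigma$ dominates every entry of $\psi_F$, and summing over the entries gives the first bound. In (S3), condition on everything except $u$. Then $\sum_\alpha\psi_\alpha(1)$ is Gaussian, with standard deviation at least $|\psi_\alpha(1)/u_\alpha|$ for each $\alpha$. The same summation applies.

For the second bound, note that $\sigma=0$ almost surely requires a closed gate in every model at every frequent input. In (S1) and (S3), the signs of $v$ make the gates at $x_1$ independent fair coins. The probability is then at most $(3/4)^M$.

In (S2), the gates at a given input in layers $l\ge2$ are independent fair coins, and are independent of $z^1$. If the block involves a first-layer gate and $\psi_0\ne0$, then $z^1(x_0)>0$. By linearity $z^1(x_i)>0$ for some $i\ge1$, and we apply the same argument at this $x_i$.

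(c) In the output block, consider the event that in every model $\phi(v^Lz^L)$ is at least 1 at $x_0$ and zero at the other inputs. By the claim, conditional independence and Jensen's inequality, it has probability at least $c^M$. On this event $\psi_F=0$, and $e\cdot\psi_0$ is conditionally Gaussian with variance at least $|e|^2$. ∎

**Lemma 6.** *Adam satisfies $|Q_t|\le C$ and*

$$|Q_t(g+g')-Q_t(g)|\le\frac{C\|g'\|}{\|g\|+\varepsilon}.\tag{3}$$

*If $g'$ is $\mathcal F_t$-measurable and, given $\mathcal F_t$, the entry $g^t$ is Gaussian with variance $\sigma^2>0$, then*

$$\mathbb E\big[(Q_t(g+g')-Q_t(g))^2\mid\mathcal F_t\big]\le C(\|g'\|/\sigma)^{1/2}.\tag{4}$$

*Proof.* Since $\beta_1^2<\beta_2$, we have $\sum_sp_s/\sqrt{q_s}\le C$, and so $|m(g)|\le C\|g\|$. The difference in (3) equals

$$\frac{m(g')+Q_t(g+g')\,(\|g\|-\|g+g'\|)}{\|g\|+\varepsilon},$$

which proves (3). For (4), combine $\|g\|\ge\sqrt{1-\beta_2}\,|g^t|$, the inequality $\min(1,y)^2\le y^{1/2}$, and $\sup_\mu\mathbb E|\mathcal N(\mu,1)|^{-1/2}<\infty$. ∎

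### C.2 The lower bound

Regularity gives $\mathbb E(|\chi^s|^2+|e^s|^2)\le CMT^2$ for $s<T$. In particular, $\mathbb E\langle\|H\|^2\rangle\le C\rho^2MT^2$.

*Step 1: the learning rates are bounded.* By (1), the Cauchy–Schwarz inequality and Lemma 5(a),

$$m(\chi)\cdot(f^t-f^{t+1})=\eta_t\Big\langle\frac{m(G)^2}{\|G\|+\varepsilon}\Big\rangle\ge\eta_t\frac{\langle|m(G)|\rangle^2}{\langle\|G\|+\varepsilon\rangle}\ge\frac{c\,\eta_t|m(\chi)|^2}{\|\chi\|+\varepsilon}.$$

Thus $\eta_t|m(\chi)|\le C|f^{t+1}-f^t|(\|\chi\|+\varepsilon)$. Taking square roots and then expectations gives

$$\eta_t\big(\mathbb E|m(\chi)|^{1/2}\big)^2\le C\sqrt M\,(\sqrt MT+\varepsilon).$$

The vector $m(\chi)$ is an $\mathcal F_t$-measurable vector minus $p_t(Y^t,0)$, with $p_t\ge1-\beta_1$. By symmetry of $Y^t$,

$$\mathbb E|m(\chi)|^{1/2}\ge\tfrac12\mathbb E|2p_tY^t|^{1/2}\ge cM^{1/4}.$$

Therefore $\eta_t\le C(\sqrt MT+\varepsilon)$.

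*Step 2: the rare example has little direct effect.* Put

$$\xi_t=Q_t(F+H)-Q_t(F),\qquad\Lambda=M^2T^3\big((3/4)^M+\sqrt\rho\big).$$

We have $\xi_t=0$ when $\psi_0=0$. By (4), Hölder's inequality and Lemma 5(b),

$$\mathbb E\langle\xi_t^2\rangle\le C(3/4)^M+C\big(\mathbb E\langle\|H\|^2\rangle\big)^{1/4}\langle\sigma^{-2/3};\sigma>0\rangle^{3/4}\le C(3/4)^M+CM\sqrt{\rho T}.\tag{5}$$

By (3) we also have $\mathbb E\langle\xi_t^2\rangle\le C\rho^2MT^2/\varepsilon^2$. Use (5) if $\varepsilon\le\sqrt MT$, and the latter bound otherwise. With Step 1 and Lemma 5(a), both cases give $\mathbb E|\eta_t\langle\psi\xi_t\rangle|^2\le C\Lambda$.

Define

$$\hat f^t=f^0-\sum_{s<t}\eta_s\langle\psi\,Q_s(F)\rangle.$$

Then $f^t-\hat f^t=-\sum_{s<t}\eta_s\langle\psi\xi_s\rangle$, so

$$\mathbb E|f^t-\hat f^t|^2\le CT^2\Lambda\qquad(t\le T).\tag{6}$$

*Step 3: the label cannot leak through the frequent residuals.* Call the sequence $f^0,\ r^0-Y^0,\ r^1-Y^1,\dots$ the *record*. The vector $\hat f^t$ is a fixed function of the record before time $t$. Let $\hat r^t$ be its vector of errors on the frequent inputs.

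In (S1) and (S2), given $y_0$ and the earlier record, $r^t-Y^t$ has law $\mathcal N(r^t,I)$. Define another law $\hat{\mathbb P}$ for $y_0$ and the record by keeping the law of $(y_0,f^0)$ and using $\mathcal N(\hat r^t,I)$ instead. Under $\hat{\mathbb P}$ the record is independent of $y_0$. The chain rule and (6) give

$$\mathrm{KL}(\mathbb P\,\|\,\hat{\mathbb P})=\frac12\sum_{t<T}\mathbb E|r^t-\hat r^t|^2\le CT^3\Lambda.$$

By Pinsker's inequality,

$$\mathbb P\big(y_0\hat f^T_{\rm ens}(x_0)>0\big)\le\tfrac12+C\sqrt{T^3\Lambda}.\tag{7}$$

In (S3), whenever the gate of model $\alpha$ is open at $-1$, it is closed at $1$. Then $F$ does not involve $u_\alpha$, so $\langle\psi_\alpha(-1)Q_s(F)\rangle=0$. Hence $\hat f^T_\alpha(x_0)=f^0_\alpha(x_0)$ is independent of $y_0$, and (7) holds again.

Finally, if $|f^T_{\rm ens}(x_0)-y_0|\le1/2$, then either the event in (7) occurs or $|f^T-\hat f^T|\ge1/2$. By (6), the latter has probability at most $CT\sqrt\Lambda$. This proves part 2. ∎

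### C.3 The upper bounds

We prove parts 1 and 3 together. In both cases the coordinates of $Y^t$ are independent, and $\sigma=|\psi_F|$.

Take $\varepsilon=\rho^2$ and a constant rate $\eta\le1$. Put $T=\lceil\tau/\eta\rceil$ with $\tau\ge4$, and $k=\lceil\eta^{-1/2}\rceil$. By Lemmas 5(a) and 6, each step moves $(r^t,e^t)$ by at most $C\eta$. The run is therefore regular for small $\eta$.

Below, "poly" denotes a quantity bounded by a fixed polynomial in $M,\tau,1/D$. The symbol $o(1)$ refers to $\rho\to0$ with everything else fixed. Fix $k\le t<T$, and write $(r,e)=(r^{t-k},e^{t-k})$ and $\nu=\min(|r|,1)$.

*Step 1: weights with $\sigma>0$.* Let $\tilde F^s=\psi_F\cdot(r-Y^s)$ for $t-k\le s\le t$, and $\tilde F^s=0$ for earlier $s$. Then $G-\tilde F$ is $\mathcal F_t$-measurable, and

$$\frac{\|G-\tilde F\|}{\sigma}\le Ck\eta+\Big(\sum_{s<t-k}q_s|r^s-Y^s|^2\Big)^{1/2}+\frac{\|H\|}\sigma.$$

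We have $\sum_{s<t-k}q_s\le\beta_2^k$. Apply (4), and treat the last term as in (5). This gives

$$\mathbb E\big\langle(Q_t(G)-Q_t(\tilde F))^2;\sigma>0\big\rangle\le\mathrm{poly}\cdot\eta^{1/4}+o(1).\tag{8}$$

Put $Z=\tilde F/\sigma$ and $\mu=\psi_F\cdot r/\sigma$. Given $\mathcal F_{t-k}$, the entries $Z^s$ with $s\ge t-k$ are i.i.d. $\mathcal N(\mu,1)$. Averaging over their signs first gives

$$\bar Q:=\mathbb E[Q_t(\tilde F)\mid\mathcal F_{t-k}]=\sum_{s=t-k}^tp_s\,\mathbb E_Z\frac{|Z^s|\tanh(\mu|Z^s|)}{\|Z\|+\varepsilon/\sigma}.$$

Every term has the sign of $\mu$. From $\|Z\|\ge\sqrt{q_s}|Z^s|$ and $|Q_t|\le C$ we get $|\bar Q|\le C\min(|\mu|,1)\le C\nu$.

For a lower bound, let $\sigma\ge\varepsilon$ and, by symmetry, $\mu>0$. Keep only the term $s=t$ and the event $Z^t-\mu\in[1,2]$. On this event the numerator is at least $(1+\mu)\tanh\mu$, and $\mathbb E[\|Z\|\mid Z^t]\le\mu+2$. Jensen's inequality gives

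$$|\bar Q|\ge c\min(|\mu|,1)\ge c\,\nu|\mu|/|r|.$$

By Lemma 5(a),

$$\Big\langle\frac{(\psi_F\cdot r)^2}{\sigma};\sigma>0\Big\rangle\ge\frac{\langle|\psi_F\cdot r|\rangle^2}{\langle\sigma\rangle}\ge\frac{c|r|^2}{\sqrt M}.$$

The part with $\sigma<\varepsilon$ contributes at most $C\varepsilon|r|^2$. So for small $\rho$, with $\lambda=c/\sqrt M$ and a constant $C_0\ge1$,

$$r\cdot\langle\psi_F\bar Q;\sigma>0\rangle\ge\lambda\nu|r|,\qquad|\langle\psi_0\bar Q;\sigma>0\rangle|\le C_0\nu.\tag{9}$$

*Step 2: weights with $\sigma=0$.* These weights do not move $r^t$, and $G^s=\rho\,\psi_0\cdot e^s$. Use (3) to compare $G$ with the constant history $\rho\,\psi_0\cdot e$. Their distance is at most $C\rho k\eta|\psi_0|$, so

$$(\psi_0\cdot e)\,Q_t(G)\ge|\psi_0\cdot e|-\rho-Ck\eta|\psi_0|.$$

Lemma 5(c) now gives

$$e\cdot\langle\psi_0Q_t(G);\sigma=0\rangle\ge D|e|-C\sqrt{M\eta}-o(1).\tag{10}$$

*Step 3: a Lyapunov function.* Put

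$$A=\frac{C_0^2}{2D\lambda},\qquad U=A|r|^2+\sqrt{1+|e|^2},\qquad V=U^2.$$

The main terms in (9) and (10) bound the drift of $U$, divided by $\eta$, by

$$-2A\lambda\nu|r|+\frac{|e|\,(C_0\nu-D)}{\sqrt{1+|e|^2}}\le-A\lambda\nu|r|-\frac{D|e|}{2\sqrt{1+|e|^2}}.$$

Here we used $C_0\nu\le D/2+C_0^2\nu^2/(2D)$. Multiplying by $2U$ bounds the corresponding drift of $V$ by $-D(\nu|r|+|e|)$.

Let $V^t=V(r^t,e^t)$. The first two derivatives of $V$ grow polynomially, and $|r^t|+|e^t|\le|r^0|+|e^0|+C\tau$. Hence $\mathbb E(V^{t+1}-V^t)$ differs by at most $\mathrm{poly}\cdot k\eta^2$ from the expected scalar product of the increment with the lagged gradient $\nabla V(r,e)$.

In this scalar product, replace $Q_t(G)$ by $Q_t(\tilde F)$ on $\{\sigma>0\}$, using (8), Lemma 5(a) and the Cauchy–Schwarz inequality. Then condition on $\mathcal F_{t-k}$. We obtain

$$\mathbb EV^{t+1}-\mathbb EV^t\le-\eta D\,\mathbb E(\nu|r|+|e|)+\eta\big(\mathrm{poly}\cdot\eta^{1/8}+o(1)\big).$$

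Sum over $k\le t<T$, using $V\ge0$, $\mathbb EV^k\le C(1+A)^2M^2$ and $(T-k)\eta\ge\tau/2$. There is a deterministic step $s<T$ with

$$D\,\mathbb E\big(|r^s|\min(|r^s|,1)+|e^s|\big)\le\frac{C(1+A)^2M^2}\tau+\mathrm{poly}\cdot\eta^{1/8}+o(1).$$

Both $A$ and $1/D$ are $e^{O(M)}$. Choose $\tau=e^{O(M)}$ large, then $1/\eta=e^{O(M)}$ large, and then $\rho$ small, so that the expectation on the left is at most $\min(\zeta,1)^2/4$.

If $B=\mathbb E[|r^s|\min(|r^s|,1)]$, then $\mathbb E|r^s|\le B+\sqrt B$. The run stopped at step $s\le e^{CM}$ is therefore $\zeta$-accurate. This proves part 3, and the case $M=1$ proves part 1. ∎

## D Proof of Theorem 4

In each common block put $k_\omega=\mathbb E[\psi_1\psi_1^\top\mid\omega]$. Suppose $\bar f^s$ has been defined for $s\le t$. Given $\omega$, let $Z\in\mathbb R^{t+1}$ be centered Gaussian with covariances $\mathbb E_{f^0}[(\bar\chi^s_1)^\top k_\omega\bar\chi^{s'}_1]$. Define

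$$\Theta_{ts}=\sum_{\rm blocks}\mathbb E\big[k_\omega\,\partial_sQ_t(Z)\big].\tag{11}$$

This determines $\bar f^{t+1}$.

*Part 1.* Write $G=G_{-\alpha}+g_\alpha/\sqrt M$. By (P), $\langle\psi_\alpha Q_t(G_{-\alpha})\rangle=0$. Therefore

$$\sqrt M\langle\psi_\alpha Q_t(G)\rangle=\int_0^1\big\langle\psi_\alpha\;g_\alpha\cdot\nabla Q_t(G_{-\alpha}+\theta g_\alpha/\sqrt M)\big\rangle\,d\theta.\tag{12}$$

Since $\nabla Q_t$ is bounded, induction gives $|f^t_\alpha|\le C_t(1+|f^0_\alpha|)$ uniformly in $M$. It is thus enough to prove convergence in probability.

Assume $L^2$ convergence up to step $t$. By exchangeability it is uniform in $\alpha$. Build $\bar G_{-\alpha}$ from $\bar\chi$ in place of $\chi$. Features of different models are orthogonal, so $\mathbb E\langle|G_{-\alpha}-\bar G_{-\alpha}|^2\rangle\to0$.

Condition on $\omega$ and on the i.i.d. sequence $(\bar\chi_{\alpha'})_{\alpha'}$. Then $\bar G_{-\alpha}$ is a sum of independent centered vectors, and is independent of $\psi_\alpha$. By the strong law of large numbers, its covariance almost surely tends to that of $Z$, and the fourth moments of its summands add up to $O(1/M)$. Lyapunov's central limit theorem gives $\bar G_{-\alpha}\Rightarrow Z$.

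Since $\nabla Q_t$ is bounded and Lipschitz, (12) converges in probability to $\sum_s\Theta_{ts}\bar\chi^s_\alpha$. This closes the induction. Each $\bar f_\alpha$ is a fixed function of $f^0_\alpha$, and this function is affine for the squared loss.

*Part 2.* If all $u^l$ are centered, the $z^l$ with $l\ge2$ have no common part. For a block $l\ge3$, formula (2) then shows that $k_\omega=\mathbb E\psi_1\psi_1^\top$ if $l\ne L$, and $k_\omega=a^2\,\mathbb E\psi_1\psi_1^\top$ if $l=L$. Substituting this in (11) proves the claim. ∎
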